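# Worst-case Guarantees for Affine Decision Rules in Single-Stage Regret Minimization over a Given Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poursoltani and Delage reformulated worst-case regret minimization with objective uncertainty as a two-stage robust linear program, and proved that affine decision rules solve it exactly when the feasible set is a simplex. This paper determines how these rules perform on every other feasible polytope, for single-stage problems and in the worst case over bounded polyhedral uncertainty sets. The ratio between the conservative bound and the optimal regret, absolute or relative, is exactly a dilation factor $\sigma$ attached to the vertices of the polytope. It is finite only for simple polytopes, and polynomial rules of any fixed degree have the same ratio. The true absolute regret of the returned decision is governed by the edges instead: its worst-case ratio lies between $(\tau+1)/2$ and $\tau$ for an analogous factor $\tau$. Hence the decision is always optimal only on simplices, and it has no finite guarantee on the $3\times3$ assignment polytope. Finally, $\sigma$ is bounded only on classes of polytopes with polynomially many vertices, where enumeration already solves the problem in polynomial time.

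## 1 Introduction

The regret criterion of Savage (1951) compares a decision with the best one in hindsight. For linear programs with an uncertain objective, minimizing worst-case regret is strongly NP-hard (Averbakh and Lebedev 2005). Poursoltani and Delage (2019) obtained a general tractable approximation by treating the dual variables of the hindsight problem as recourse decisions and restricting them to affine rules. Their Proposition 8 shows that nothing is lost, whatever the polyhedral uncertainty set, if the feasible set is a simplex. Their Corollary 9 applies this to the continuous knapsack problem.

This leaves open which other feasible sets admit a guarantee that holds for all uncertainty sets. There are two questions, because the approximation returns both a bound and a decision, and a poor bound may come with a good decision.

We address both for single-stage problems over a polytope $\mathcal X\subset\mathbb R^n$. The answers involve two numbers $\tau(\mathcal X)\le\sigma(\mathcal X)$. They measure how much an inscribed simplex that matches $\mathcal X$ along an edge, or at a vertex, must be dilated to cover $\mathcal X$. Our contributions are the following.

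- The worst-case ratio between the bound and the optimal regret is **exactly** $\sigma(\mathcal X)$. This holds for absolute and relative regret, and for polynomial rules of every fixed degree.
- The worst-case ratio between the true absolute regret of the affine solution and the optimum lies in $[(\tau+1)/2,\tau]$, however ties are broken. It equals one exactly for simplices, and is finite exactly when no edge is degenerate. Adding the single constraint $x_1\le1-\epsilon$ to the unit knapsack raises both ratios from $1$ to exactly $1+1/\epsilon$.
- No polytope has $1<\sigma<2$, and a polytope with finite $\sigma$ has at most $(n+1)^{1+\sigma\ln\sigma}$ vertices. The bound therefore has a constant guarantee only on classes that vertex enumeration solves exactly in polynomial time.

Our instances belong to the two-stage model of Poursoltani and Delage, so the lower bounds apply to that model. The upper bounds are proved for single-stage problems only. We do not treat piecewise rules or liftings of the uncertainty set.

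Section 2 discusses earlier work, and Section 3 introduces the model and the two factors. Sections 4 and 5 study the bound and the decision, respectively. Section 6 gives consequences and examples.

## 2 Literature Review

Affine decision rules are due to Ben-Tal et al. (2004). Bertsimas and Goyal (2012) proved them optimal on simplex uncertainty sets. Poursoltani and Delage (2019) transferred this property to simplex feasible sets through the dualization of Bertsimas and de Ruiter (2016).

The closest later work is Leclère (2026). He proves that affine recourse attains the adaptive worst-case value for all uncertainty sets and right-hand sides if and only if the dual feasible set, when bounded, is a simplex. The necessity part builds on the theory of tensor products of cones (Namioka and Phelps 1969, Aubrun et al. 2021). He also gives an example with gap $n$ in which the dual set is a cube. The special role of simplices for exactness of a robust value is thus known. That result does not give the size of the gap for a given polytope, or show that the returned decision is suboptimal.

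Several of our tools have precedents. Bertsimas and Bidkhori (2015) bound the loss of affine policies using a simplex dilation factor of the uncertainty set. Fritz et al. (2017) use intermediate simplex cones to bound the error of inclusion tests. Lemma 2 adapts this idea to the feasible set. Dai and Ho (2026) show that a non-simple vertex of the *support set* can obstruct locally linear recourse, and Lemma 3 is a related obstruction for the feasible set. The gap-reduction argument in Proposition 10 is standard in the analysis of the simplex method (see, e.g., Kitahara and Mizuno 2013).

To our knowledge, the exact ratio for each polytope and the description of decision quality by edges are new.

## 3 Decision Rules and Dilation Factors

### 3.1 The Conservative Approximation

Let $\mathcal X=\{x\in\mathbb R^n\mid Ax\le b\}$ be a full-dimensional polytope, with $n\ge2$ and one inequality per facet. Lower-dimensional polytopes are treated within their affine hull. Write $s_j(x)=b_j-a_j^Tx$ for $j=1,\dots,m$, and $s_0\equiv1$.

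An *instance* consists of a nonempty polyhedron $\mathcal U$ and a profit $f_\zeta(x)=d_0(\zeta)+d(\zeta)^Tx$, where $d_0$ and $d$ are affine in $\zeta\in\mathcal U$. It is *bounded* if $\mathcal U$ is bounded. Unbounded instances serve only as intermediate objects. The worst-case absolute regret is
$$R(x)=\sup_{\zeta\in\mathcal U}\max_{z\in\mathcal X}d(\zeta)^T(z-x).$$

Dualizing the inner problem introduces multipliers $\lambda(\zeta)\ge0$ with $A^T\lambda(\zeta)=d(\zeta)$. The approximation restricts their form and requires $b^T\lambda(\zeta)-d(\zeta)^Tx\le t$. Denoting the slack in this inequality by $\lambda_0$ gives the following definition.

**Definition 1.** *A certificate of degree $q\ge1$ for $(x,t)$ consists of polynomials $\lambda_0,\dots,\lambda_m$ of degree at most $q$, nonnegative on $\mathcal U$, such that*
$$t+d(\zeta)^T(x-z)=\sum_{j=0}^m\lambda_j(\zeta)s_j(z)\qquad\forall\zeta\in\mathcal U,\ z\in\mathbb R^n.\tag{1}$$
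*For $x\in\mathbb R^n$, let $R_q(x)$ be the infimum of the values $t$ that admit one.*

The function $R_q$ is convex, and $R\le R_q\le R_1$. We write $R^*$ and $R_q^*$ for the minima over $\mathcal X$. An *affine solution* is a minimizer of $R_1$ over $\mathcal X$. Appendix A verifies that this is precisely the approximation of Poursoltani and Delage.

We study two constants in $[1,\infty]$, each taken to be infinite if no finite constant works:

- $\kappa_q(\mathcal X)$ is the least $\kappa$ such that $R_q^*\le\kappa R^*$ for all bounded instances.
- $\delta(\mathcal X)$ is the least $\delta$ such that $R(\hat x)\le\delta R^*$ for all bounded instances and all affine solutions $\hat x$.

Four elementary facts will be used.

**(F1)** By Farkas' lemma, an affine function that is nonnegative on $\mathcal X$ is a nonnegative combination of $s_0,\dots,s_m$. Any such functions may therefore replace the $s_j$ in (1). In particular, redundant constraints and affine changes of coordinates do not affect $R_q$.

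**(F2)** If $\eta s_i=\sum_{j=0}^m c_js_j$ with $i\ge1$ and $c\ge0$, then $c_j=0$ for $j\ne i$ and $c_i=\eta$. To see this, evaluate at a relative interior point of facet $i$.

**(F3)** If $x=\alpha v+(1-\alpha)p$ with $v,p\in\mathcal X$ and $0<\alpha\le1$, then $R(v)\le R(x)/\alpha$. Indeed, the regret in each scenario is affine and nonnegative on $\mathcal X$.

**(F4)** Let the vertex $v$ minimize an affine function $\ell$ on $\mathcal X$, and let $v'$ be a neighbor of $v$ with the smallest value. Then $\ell(w)\ge\ell(v')$ for all vertices $w\ne v$. This is clear if $\ell(v')=\ell(v)$. Otherwise $v$ is the unique minimizer, and a decreasing edge path from $w$ reaches $v$ through a neighbor.

### 3.2 The Vertex and Edge Factors

Let $F$ be a vertex or an edge, and let $J(F)$ index the facets containing it. We call $F$ *nondegenerate* if the vectors $a_j$, $j\in J(F)$, are linearly independent, that is, if $|J(F)|=n-\dim F$. A polytope is *simple* if all its vertices are nondegenerate.

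**Definition 2.** *A simplex $S$ is fitted to a nondegenerate $F$ if $S=\operatorname{conv}(F\cup\{p_i\}_{i\in J(F)})$, where $p_i\in\mathcal X$, $s_i(p_i)>0$, and $s_j(p_i)=0$ for all $j\in J(F)\setminus\{i\}$. Let*
$$D(F)=\min\{t\ge1\mid \mathcal X\subseteq y+t(S-y)\text{ for some fitted }S\text{ and some }y\in F\},$$
*and let $D(F)=\infty$ if $F$ is degenerate. Define*
$$\sigma(\mathcal X)=\max_{v\text{ vertex}}D(v),\qquad\tau(\mathcal X)=\max_{E\text{ edge}}D(E).$$

The minimum is attained by compactness, since a limiting simplex whose dilation covers $\mathcal X$ is full-dimensional. The inclusion persists when $t$ increases, since $y\in S$.

At a nondegenerate vertex $v$, the largest fitted simplex is the convex hull $S_v$ of $v$ and its neighbors. The *local coordinates* at $v$ place $v$ at $0$ and its neighbors at $e_1,\dots,e_n$. In these coordinates,
$$\mathcal X\subseteq\mathbb R^n_+,\qquad D(v)=\max_{z\in\mathcal X}\sum_iz_i.\tag{2}$$
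The simplex $S_v$ is also fitted to every edge at $v$, so $\tau\le\sigma$. Either factor equals one if and only if $\mathcal X$ is a simplex.

For any simplex $S$ with barycentric coordinates $\beta_p$, the inclusion $\mathcal X\subseteq y+t(S-y)$ means that
$$\beta_p(z)+(t-1)\beta_p(y)\ge0\quad\text{for all }z\in\mathcal X\text{ and all vertices }p\text{ of }S.\tag{3}$$
If $S$ is fitted to $E=[v,v']$, then $\beta_{p_i}=s_i/s_i(p_i)\ge0$ on $\mathcal X$, so only $p=v,v'$ matter. Optimizing over $y\in E$ gives
$$D(E)=\min_{S\text{ fitted}}\Big(1-\min_{\mathcal X}\beta_v-\min_{\mathcal X}\beta_{v'}\Big).\tag{4}$$

### 3.3 Three Lemmas

Write $\mathcal U_M=\{\zeta\in\mathcal U\mid\|\zeta\|_\infty\le M\}$.

**Lemma 1.** *Fix $q$. Suppose that, along a sequence $M\to\infty$, we have $x_M\to x$ and $R_q(x_M)\le t$ for the instance on $\mathcal U_M$. Then $(x,t)$ has a certificate of degree $q$ on $\mathcal U$.*

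*Proof.* Choose certificates for $(x_M,t+1/M)$ on $\mathcal U_M$. Fix $M_0$ such that $\mathcal U_{M_0}$ and $\mathcal U$ have the same affine hull. Evaluating (1) at an interior point $z$ shows that the multipliers are uniformly bounded on $\mathcal U_{M_0}$. The supremum over $\mathcal U_{M_0}$ is a norm on the finite-dimensional space of polynomials of degree at most $q$ on that affine hull, so a subsequence converges. Nonnegativity and (1) pass to the limit at every $\zeta\in\mathcal U$. □

In particular, the infimum defining $R_q(x)$ is attained when it is finite.

**Lemma 2.** *Fix $t\ge1$. Let $Y_t$ be the convex hull of the points $y$ for which some simplex $S$ satisfies $y\in S\subseteq\mathcal X\subseteq y+t(S-y)$. For each $y\in Y_t$, there are finitely many points $p\in\mathcal X$ and affine functions $\omega_p$, nonnegative on $\mathcal X$, such that*
$$\sum_p\omega_p(z)=t,\qquad\sum_p\omega_p(z)\,p=z+(t-1)y.\tag{5}$$
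*Consequently, every instance and every $x\in\mathbb R^n$ satisfy*
$$R_1\big(tx-(t-1)y\big)\le tR(x).\tag{6}$$

*Proof.* For a single simplex, take $\omega_p$ to be the left-hand side of (3). The identities (5) are preserved under convex combinations. If $R(x)$ is finite, they give
$$\sum_p\big[R(x)+d(\zeta)^T(x-p)\big]\,\omega_p(z)=tR(x)+d(\zeta)^T\big(tx-(t-1)y-z\big).$$
Each bracket is affine and nonnegative on $\mathcal U$, so (F1) yields a certificate. □

The set $Y_t$ is nonempty for large $t$. Hence, for bounded instances, each $R_q$ is finite and therefore continuous on $\mathbb R^n$.

**Lemma 3.** *Let $F$ be a degenerate vertex or edge, and let $J\subseteq J(F)$ index a minimal linearly dependent set of normals. For $\mathcal U=\operatorname{conv}(\{0\}\cup\{a_j\}_{j\in J})$ and $d(\zeta)=\zeta$, we have $R=0$ on $F$ and $R_q^*>0$ for every $q$.*

*Proof.* Every point of $F$ is optimal in every scenario, so $R=0$ on $F$. Suppose that $(x,0)$ has a certificate for some $x\in\mathcal X$. Then $R(x)=0$, so $s_j(x)=0$ for all $j\in J$.

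At $\zeta=\eta a_j$, with $\eta\in[0,1]$, the left-hand side of (1) is $\eta s_j(z)$. By (F2), $\lambda_i(\eta a_j)$ equals $\eta$ if $i=j$ and $0$ otherwise. Differentiating at $\eta=0$ gives $\nabla\lambda_i(0)^Ta_j=\mathbf 1\{i=j\}$ for $i,j\in J$. This contradicts linear dependence. □

## 4 Quality of the Conservative Bound

### 4.1 The Case of Absolute Regret

**Proposition 4.** *For every polytope $\mathcal X$ and every fixed $q\ge1$, we have $\kappa_q(\mathcal X)=\sigma(\mathcal X)$. The lower bound needs only uncertainty sets in $\mathbb R^n$ with $O(n^2)$ constraints.*

*Proof.* If $\mathcal X$ is not simple, Lemma 3 gives $\kappa_q=\infty$. The set used there has some dimension $k\le n$ and at most $k+2$ vertices, so it has $O(n^2)$ facets.

Now let $\mathcal X$ be simple. Every vertex belongs to $Y_\sigma$, so $Y_\sigma=\mathcal X$. Taking $y=x$ in (6) gives $R_1(x)\le\sigma R(x)$ for all $x\in\mathcal X$. Hence $\kappa_q\le\sigma$.

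For the converse, use local coordinates at a vertex with $D(v)=\sigma$, and number and scale the constraints so that $s_i(z)=z_i$ for $1\le i\le n$. For each such $i$, some facet contains $e_i$ but not $0$. Its inequality has the form $z_i+\sum_{j\ne i}\alpha_jz_j\le1$. There is therefore a constant $C\ge1$ such that
$$z_i-C\sum_{j\ne i}z_j\le1\qquad\forall z\in\mathcal X,\ i=1,\dots,n.$$
Take $d(\zeta)=\zeta$ and
$$\mathcal U=\{\zeta\in\mathbb R^n\mid\zeta_i\le1\ \ \forall i,\quad C\zeta_i+\zeta_j\le0\ \ \forall i\ne j\}.$$
Let $\zeta\in\mathcal U$ and $z\in\mathcal X$. If $\zeta\le0$, then $\zeta^Tz\le0$. If some $\zeta_i>0$, then $\zeta^Tz\le\zeta_i(z_i-C\sum_{j\ne i}z_j)\le1$. Thus $R^*\le R(0)\le1$ on every $\mathcal U_M$.

Suppose that $R_q^*\le t$ on $\mathcal U_M$ for all large $M$. It suffices to prove $t\ge\sigma$. By compactness of $\mathcal X$ and Lemma 1, some $(x,t)$ with $x\in\mathcal X$ has a certificate on $\mathcal U$. Setting $z=0$ gives
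$$t+\zeta^Tx=\lambda_0(\zeta)+\sum_{j>n}\lambda_j(\zeta)s_j(0)\ge0.$$
Since $\mathcal U$ contains the nonpositive orthant and $x\ge0$, this forces $x=0$. Since $s_j(0)>0$ for $j>n$, the polynomials $\lambda_0$ and $\lambda_j$, $j>n$, are then bounded on that orthant. They must be constant, because the leading homogeneous part of a nonconstant polynomial cannot vanish on a full-dimensional cone.

Consequently, $\lambda_0+\sum_{j>n}\lambda_js_j(z)$ is a fixed function $t-c^Tz$, nonnegative on $\mathcal X$. Comparing coefficients of $z_i$ in (1) gives $\lambda_i(\zeta)=c_i-\zeta_i$. The point with $\zeta_i=1$ and all other coordinates equal to $-C$ lies in $\mathcal U$, so $c_i\ge1$. By (2),
$$t\ge\max_{z\in\mathcal X}c^Tz\ge\max_{z\in\mathcal X}\sum_iz_i=\sigma.\qquad\square$$

The truncation level needed to approach $\sigma$ may depend on $q$. A higher degree can help on a particular instance, but no fixed degree improves the guarantee on any polytope.

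### 4.2 The Case of Relative Regret

Consider bounded instances with $f_\zeta>0$ on $\mathcal X$ for all $\zeta\in\mathcal U$. The worst-case relative regret of $x$ is $1-1/u(x)$, where $u(x)=\max_{\zeta\in\mathcal U,z\in\mathcal X}f_\zeta(z)/f_\zeta(x)$. The approximation replaces $u(x)$ with the infimum $u_q(x)$ of the values $u$ such that
$$uf_\zeta(x)-f_\zeta(z)=\sum_{j=0}^m\lambda_j(\zeta)s_j(z)\tag{7}$$
for multipliers as in Definition 1. Let $r^*$ and $r_q^*$ be the minima of $1-1/u$ and $1-1/u_q$ over $\mathcal X$.

**Proposition 5.** *For every $\mathcal X$ and every fixed $q\ge1$, the least $\kappa$ such that $r_q^*\le\kappa r^*$ for all bounded instances with positive profits is $\sigma(\mathcal X)$.*

*Proof.* Suppose that $\sigma<\infty$, and use (5) with $t=\sigma$ and $y=x\in\mathcal X$. Then
$$\sum_p\big[u(x)f_\zeta(x)-f_\zeta(p)\big]\omega_p(z)=\big(1+\sigma(u(x)-1)\big)f_\zeta(x)-f_\zeta(z).$$
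Thus $u_q-1\le\sigma(u-1)$. Since $u_q\ge u\ge1$, we obtain $1-1/u_q\le\sigma(1-1/u)$.

Conversely, take any bounded instance of the absolute problem, with $|d(\zeta)^Tz|\le L$ on $\mathcal U\times\mathcal X$. Set $d_0\equiv K>L$. Then $r^*\le R^*/(K-L)$.

Given (7), add the nonnegative affine function $(u-1)(K+L-f_\zeta(x))$ to $\lambda_0$. This yields (1) with $t=(u-1)(K+L)$. Hence $r_q^*\ge R_q^*/(K+L+R_q^*)$. Letting $K\to\infty$ shows that any valid relative guarantee is also an absolute one, and Proposition 4 completes the proof. □

## 5 Quality of the First-Stage Decision

We return to absolute regret and affine rules.

### 5.1 An Upper Bound

**Proposition 6.** *For every polytope, $\delta(\mathcal X)\le\tau(\mathcal X)$.*

*Proof.* Assume that $\tau<\infty$. Let $\hat x$ be an affine solution of a bounded instance, and let $x^*$ minimize $R$ over $\mathcal X$. Since $R_1$ is finite and convex on $\mathbb R^n$, the optimality conditions provide a subgradient $g$ at $\hat x$ such that $\ell(z)=g^T(z-\hat x)$ satisfies
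$$\ell\ge0\text{ on }\mathcal X,\qquad R_1\ge R_1(\hat x)+\ell\text{ on }\mathbb R^n.$$

Choose a vertex $v$ with $\ell(v)=0$, and a neighbor $v'$ with the smallest value of $\ell$. The edge $[v,v']$ contains a point $y\in Y_\tau$, and $\ell(y)\le\ell(v')$. Write $x^*=\alpha v+(1-\alpha)p$, where $\alpha\in[0,1]$ and $p$ is a convex combination of the vertices other than $v$. By (F4), the point $\tilde x=\tau x^*-(\tau-1)y$, which may be infeasible, satisfies
$$\ell(\tilde x)\ge\big(\tau(1-\alpha)-(\tau-1)\big)\ell(v')=(1-\tau\alpha)\,\ell(v').$$

If the right-hand side is nonnegative, (6) gives
$$R(\hat x)\le R_1(\hat x)\le R_1(\tilde x)\le\tau R^*.$$
Otherwise $\ell(v')>0$ and $\alpha>1/\tau$. Then $v$ is the only zero of $\ell$ in $\mathcal X$, so $\hat x=v$. By (F3), $R(\hat x)\le R^*/\alpha\le\tau R^*$. □

### 5.2 A Lower Bound

The next lemma converts an overestimate of the regret at a vertex into a poor decision.

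**Lemma 7.** *Suppose that a possibly unbounded instance, a vertex $v$, and a point $x_1\in\mathcal X\setminus\{v\}$ satisfy*
$$R(v)\le r,\qquad R_1(x_1)\le t\le R_1(v)$$
*for real numbers $r$ and $t$. Then, for every $\epsilon>0$, there is a bounded instance with $R^*\le r+\epsilon$ in which every affine solution has regret at least $t-\epsilon$.*

*Proof.* **Step 1: making $v$ a non-minimizer.** If $R_1$ is not constant on $[v,x_1]$, convexity provides a point of this segment with a smaller value than $v$, and we go to Step 2.

Otherwise, let $g=x_1-v$, and let $R^\eta$ and $R_1^\eta$ correspond to the profit vector $d(\zeta)+\eta g$. Put $W=\max_{z,z'\in\mathcal X}g^T(z-z')$. For $x\in\mathcal X$, the functions $z\mapsto|\eta|W\pm\eta g^T(x-z)$ are nonnegative on $\mathcal X$. Using (F1), the perturbation therefore changes $R(x)$ and $R_1(x)$ by at most $|\eta|W$.

The function $\Phi(x,\eta)=R_1^\eta(x)+\eta g^Tx$ is the least $t'$ such that
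$$t'+d(\zeta)^Tx-(d(\zeta)+\eta g)^Tz=\sum_j\lambda_j(\zeta)s_j(z)$$
for affine $\lambda_j$ that are nonnegative on $\mathcal U$. These conditions are polyhedral in $t'$, $x$, $\eta$ and the coefficients of the $\lambda_j$. On $[v,x_1]\times\mathbb R$, where it is finite, $\Phi$ is thus a maximum of finitely many affine functions.

Let $\bar x$ be the midpoint of the segment. Since $\Phi(\cdot,0)$ is constant on the segment, so is every piece active at $(\bar x,0)$. Only these pieces matter near $(\bar x,0)$. For small $\eta>0$, the function $R_1^\eta(x)=\Phi(x,\eta)-\eta g^Tx$ is therefore strictly decreasing along the segment near $\bar x$. Convexity gives $R_1^\eta(\bar x)<R_1^\eta(v)$. Fix such an $\eta$ with $\eta W<\epsilon$, and adopt the perturbed instance.

**Step 2: truncation.** Replacing $\mathcal U$ with $\mathcal U_M$ cannot increase $R$ or $R_1$. By Lemma 1, the truncated values of $R_1(v)$ converge to the untruncated value. For large $M$, we thus have a bounded instance with
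$$R(v)\le r+\epsilon,\qquad R_1(v)>\max\{t-\epsilon,\,R_1^*\}.\tag{8}$$

**Step 3: adding one scenario.** Choose $c$ such that $v$ is the unique maximizer of $c^Tz$ on $\mathcal X$. Form a pyramid over the uncertainty set, using one new coordinate. Extend $d$ affinely so that it equals $Bc$ at the apex, where $B>0$.

An affine function on a pyramid can be specified independently on the base and at the apex, and it is nonnegative if and only if it is nonnegative on both. The new instance therefore has
$$R'(x)=\max\{R(x),Bc^T(v-x)\},\qquad R_1'(x)=\max\{R_1(x),Bc^T(v-x)\}.$$

Every minimizer $\hat x$ of $R_1'$ over $\mathcal X$ satisfies $Bc^T(v-\hat x)\le R_1(v)$. As $B\to\infty$, all minimizers thus approach $v$ uniformly. By (8) and continuity, for large $B$ they all satisfy $R_1(\hat x)>\max\{t-\epsilon,R_1^*\}$.

If $R_1(\hat x)>Bc^T(v-\hat x)$, then $R_1'=R_1$ near $\hat x$. The point $\hat x$ would be a local, hence global, minimizer of $R_1$ on $\mathcal X$, which is a contradiction. Therefore
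$$R'(\hat x)\ge Bc^T(v-\hat x)\ge R_1(\hat x)>t-\epsilon,$$
whereas $R'(v)\le r+\epsilon$. □

**Proposition 8.** *For every polytope, $\delta(\mathcal X)\ge(\tau(\mathcal X)+1)/2$. If $\tau(\mathcal X)=\sigma(\mathcal X)$, then $\delta(\mathcal X)=\sigma(\mathcal X)$. Both statements remain true if one always selects the affine solution with the smallest true regret.*

*Proof.* Suppose first that an edge $[v,v']$ is degenerate. In the instance of Lemma 3, every scenario is orthogonal to $v'-v$. Hence $R_1(v')=R_1(v)>0=R(v)$. Lemma 7, with $r=0$ and $t=R_1(v)$, gives $\delta=\infty$.

Now assume that $1<\tau<\infty$, the case $\tau=1$ being trivial. Let $E=[v,v']$ satisfy $D(E)=\tau$, with optimal center $y=v+\eta(v'-v)$. Name the endpoints so that $\eta\le1/2$. If $\tau=\sigma$, then $S_v$ with center $v$ is optimal for $E$, and we take $\eta=0$. For $\gamma\in(0,1)$, set
$$x_1=v+\gamma(v'-v),\qquad x_0=\frac{x_1+(\tau-1)y}{\tau}\in E.$$
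Consider the instance with $d(\zeta)=\zeta$ and
$$\mathcal U=\{\zeta\mid\zeta^T(z-x_0)\le1\ \ \forall z\in\mathcal X\}.$$
Since $R(x_0)\le1$, (6) and (F3) give
$$R_1(x_1)\le\tau,\qquad R(v)\le r:=\frac{\tau}{\tau-\gamma-(\tau-1)\eta}.$$

We claim that $R_1(v)\ge\tau$. The idea is that every affine certificate produces a fitted simplex.

Take an affine certificate for $(v,t)$. The set $\mathcal U$ contains a neighborhood of $0$, and its polar is $\mathcal X-x_0$. Each multiplier can therefore be written as
$$\lambda_j(\zeta)=w_j\big(1-\zeta^T(p_j-x_0)\big),\qquad w_j\ge0,\quad p_j\in\mathcal X.$$
Comparing constant and linear terms in $\zeta$ in (1) gives $\sum_jw_js_j(z)=t$ and $\sum_jw_js_j(z)p_j=z-v+tx_0$. Thus every affine function $\phi$ satisfies
$$\sum_{j=0}^mw_j\phi(p_j)\,s_j(z)=\phi(z)-\phi(v)+t\phi(x_0).\tag{9}$$

Take $\phi=s_i$ with $i\in J(E)$. The right-hand side is $s_i(z)$, so (F2) gives $w_is_i(p_i)=1$ and $w_js_i(p_j)=0$ for $j\ne i$. It follows that the points $p_i$, $i\in J(E)$, define a simplex $S$ fitted to $E$. Every other $p_j$ with $w_j>0$ lies in $E$, and hence in $S$.

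Now take $\phi$ to be the barycentric coordinates $\beta_v$ and $\beta_{v'}$ of $S$. The left-hand side of (9) is then nonnegative on $\mathcal X$, so
$$\min_{\mathcal X}\beta_v\ge1-t\beta_v(x_0),\qquad\min_{\mathcal X}\beta_{v'}\ge-t\beta_{v'}(x_0).$$
Since $\beta_v(x_0)+\beta_{v'}(x_0)=1$, formula (4) yields $D(E)\le t$. This proves the claim.

Lemma 7 now gives $\delta\ge\tau/r=\tau-\gamma-(\tau-1)\eta$. Letting $\gamma\to0$ gives $\delta\ge(\tau+1)/2$ in general, and $\delta\ge\tau$ when $\eta=0$. Proposition 6 supplies equality in the latter case. The last statement holds because Lemma 7 applies to every affine solution. □

**Corollary 9.** *Affine solutions minimize worst-case absolute regret for all bounded instances on $\mathcal X$ if and only if $\mathcal X$ is a simplex. They have a finite approximation ratio if and only if every edge of $\mathcal X$ lies in exactly $n-1$ facets.*

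The simplex hypothesis of Poursoltani and Delage thus cannot be relaxed to any other polytope, even if only the decision is required to be optimal. When $\tau<\sigma$, our bounds determine $\delta$ only within a factor of two.

## 6 Consequences and Examples

### 6.1 The Case of a Bounded Ratio

**Proposition 10.** *If $\sigma=\sigma(\mathcal X)$ is finite, then $\mathcal X$ has at most $(n+1)^{1+\sigma\ln\sigma}$ vertices. If $\sigma<2$, then $\mathcal X$ is a simplex.*

*Proof.* Fix a vertex $w$, and let $\ell$ be the sum of the local coordinates at $w$. Then $\ell(w)=0$ and $0\le\ell\le\sigma$ on $\mathcal X$. By (F4), $\ell\ge1$ at all other vertices.

For a vertex $v\ne w$, the point $v+(w-v)/\sigma$ lies in $S_v$. Some neighbor $v'$ of $v$ therefore satisfies $\ell(v')\le(1-1/\sigma)\ell(v)$. For $k=\lfloor\sigma\ln\sigma\rfloor+1$, we have $\sigma(1-1/\sigma)^k<1$, so every vertex reaches $w$ in at most $k$ such steps. As each vertex has $n$ neighbors, there are at most $(n+1)^k$ vertices.

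If $\sigma<2$, one step already gives $\ell(v')\le\sigma-1<1$. Every other vertex is then adjacent to $w$, so there are $n+1$ vertices. □

The vertices of a simple polytope can be listed by graph search. Given the list, the exact problem is to minimize $t$ over $x\in\mathcal X$ subject to $\max_{\zeta\in\mathcal U}d(\zeta)^T(w-x)\le t$ for every vertex $w$. Dualizing each constraint gives a linear program. For rational data, absolute regret minimization is therefore solvable exactly in polynomial time on any class of polytopes on which $\kappa_q$ is bounded by a constant.

### 6.2 Some Classical Polytopes

Table 1: Worst-case ratios, for every fixed $q\ge1$

| Feasible polytope | Bound: $\kappa_q$ | Decision: $\delta$ |
|---|---|---|
| Product of $k$ simplices of positive dimension | $k$ | $k$ |
| Knapsack $\{x\ge0,\ \sum_ix_i\le1,\ x_1\le1-\epsilon\}$, $0<\epsilon<1$ | $1+1/\epsilon$ | $1+1/\epsilon$ |
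| Selection $\{x\in[0,1]^N,\ \sum_ix_i=k\}$, $2\le k\le N/2$ | $\infty$ | in $[k,\,2k-1]$ |
| $N\times N$ assignment polytope, $N\ge3$ | $\infty$ | $\infty$ |

To verify the table, let $E=[v,v']$ be nondegenerate, and suppose that $z$ and $z+h(v'-v)$ both lie in $\mathcal X$. In (4), evaluate $\beta_{v'}$ at the first point and $\beta_v$ at the second. Since barycentric coordinates sum to one,
$$D(E)\ge h+\sum_{i\in J(E)}\frac{s_i(z)}{\max_{\mathcal X}s_i}.\tag{10}$$

*Products.* Formula (2) gives $\sigma=k$. Take an edge in one factor, and a vertex $z$ that agrees with $v$ in that factor and differs from it in all others. Then (10) with $h=1$ gives $\tau\ge k$, so $\tau=\sigma=\delta$.

*Knapsack.* Up to affine symmetry, the vertices are $0$ and $v=(1-\epsilon)e_1$. Their sums of local coordinates are
$$\frac{x_1}{1-\epsilon}+\sum_{i\ge2}x_i\qquad\text{and}\qquad1-\frac{x_1}{1-\epsilon}+\frac1\epsilon\sum_{i\ge2}x_i,$$
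with maxima $1+\epsilon$ and $1+1/\epsilon$. For $E=[v,v+\epsilon e_2]$, use (10) with $z=0$ and $h=1/\epsilon$. This gives $\tau=\sigma=1+1/\epsilon$.

*Selection.* The dimension is $N-1$. Vertices lie in $N$ facets and edges in $N-2$, so only the edges are nondegenerate. By symmetry, consider an edge with $v_1=v_2'=1$ and $v_2=v_1'=0$, and let $I$ index the $k-1$ common ones. Its largest fitted simplex has $\beta_v(z)=z_1-\sum_{i\in I}(1-z_i)\ge-(k-1)$, and likewise for $\beta_{v'}$. Hence $\tau\le2k-1$. For equality, use (10) with $h=1$ and a vertex $z$ obtained from $v$ by moving the ones in $I$ outside $I\cup\{1,2\}$.

*Assignment.* The dimension is $(N-1)^2$. The edge between the identity and a transposition lies in $N^2-N-2>(N-1)^2-1$ facets, so it is degenerate.

By Proposition 10 and Table 1, the possible values of $\kappa_q$ are exactly $\{1\}\cup[2,\infty]$. The knapsack row shows that exactness is unstable: both ratios diverge as the polytope approaches a simplex.

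Kaibel and Wolff (2000) proved that every simple polytope with 0/1 vertices is a product of simplices. Thus $\kappa_q$ is now known for all 0/1 polytopes. It equals $k$ for a product of $k$ simplices and is infinite otherwise.

### 6.3 The Case of Extended Formulations

One might try to remove degeneracy by writing $\mathcal X$ as the image of another polytope.

**Proposition 11.** *Let $\mathcal X=\pi(\mathcal Q)$, where $\pi$ is affine and the polytope $\mathcal Q$ has $m'$ facets. If a vertex $v$ of $\mathcal X$ has more than $m'$ neighbors, then some bounded instance on $\mathcal Q$ with profit $\zeta^T\pi(z)$ has $R^*=0<R_q^*$ for every $q$.*

*Proof.* Let $\mathcal N$ be the normal cone of $\mathcal X$ at $v$, and let $\mathcal U=\mathcal N\cap[-1,1]^n$. Then $R^*=0$. If $R_q(\bar z)=0$ for some $\bar z\in\mathcal Q$, then $\pi(\bar z)=v$ and
$$\zeta^T(v-\pi(z))=\sum_{j=0}^{m'}\lambda_j(\zeta)s_j(z),$$
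where the $s_j$ now refer to $\mathcal Q$. This identity holds for all $\zeta$, since $\mathcal U$ is full-dimensional. Setting $z=\bar z$ shows that $\lambda_0\equiv0$, and setting $\zeta=0$ shows that every $\lambda_j(0)=0$.

The linear parts of the $\lambda_j$ are therefore nonnegative on $\mathcal N$, and they satisfy the same identity. Hence $\mathcal N=\{\zeta\mid\nabla\lambda_j(0)^T\zeta\ge0,\ j=1,\dots,m'\}$. But $\mathcal N$ has one facet per neighbor of $v$, which is a contradiction. □

Each vertex of the assignment polytope has at least $(N-1)!$ neighbors, so a finite ratio for the bound requires a formulation with at least that many facets. Unlike in Proposition 4, the uncertainty set used here may have exponentially many constraints.

## A Equivalence with the Two-Stage Reformulation

In the model of Poursoltani and Delage, uncertainty affects the recourse profit. To represent our problem, set the first-stage profit to zero and force the recourse vector to equal $(x,1)$ through pairs of inequalities. Give it the profit vector $\bar d(\zeta)=(d(\zeta),d_0(\zeta))$. The joint feasible set is then affinely isomorphic to $\mathcal X$.

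Their reformulations, equations (24) and (33) of that paper, enlarge the uncertain vector with recourse duals $\rho^\pm\ge0$ satisfying $\rho^+-\rho^-=\bar d(\zeta)$. The dual recourse objective is identically $f_\zeta(x)$. The adjustable variables are the hindsight duals $\mu^\pm\ge0$ and $\gamma\ge0$, subject to
$$\mu^+-\mu^-=\bar d(\zeta),\qquad A^T\gamma=d(\zeta).$$
Their objective $d_0(\zeta)+b^T\gamma$ must be at most $f_\zeta(x)+t$ for absolute regret, and at most $uf_\zeta(x)$ for relative regret.

A certificate (1) or (7) gives a feasible rule of the same degree, namely $\mu^\pm=\rho^\pm$ and $\gamma=(\lambda_1,\dots,\lambda_m)$.

Conversely, let $\gamma(\zeta,\rho^+,\rho^-)$ be part of a feasible rule of degree at most $q$. Fix $\zeta\in\mathcal U$ and an interior point $z$ of $\mathcal X$. The sum $\sum_j\gamma_js_j(z)=b^T\gamma-d(\zeta)^Tz$ is bounded above independently of $\rho$. Since $\gamma\ge0$, it follows that $\gamma$ is bounded in $\rho$.

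The admissible values of $\rho$ form a translate of the cone $\{(w,w)\mid w\ge0\}$. A polynomial that is bounded on this set is constant on its affine hull. Hence $\gamma(\zeta,\rho^+,\rho^-)=\gamma(\zeta,\bar d(\zeta),0)$, which is a polynomial of degree at most $q$ in $\zeta$ alone. Together with the slack in the objective constraint, it forms a certificate (1) or (7). □
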